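# A SHORT PROOF OF THE SECOND-DERIVATIVE TEST FOR THE SINGULAR VALUES OF A DIFFERENTIABLE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a $C^2$-mapping of an $N$-dimensional $C^2$-submanifold of a euclidean space into $\mathbb R^2$, with $N\ge2$, and let $\xi^0$ be a point at which $F$ has rank 1. A theorem of Dallas, stated under stronger hypotheses, attaches a quadratic form to $\xi^0$. If the form is definite, the range is folded at $F(\xi^0)$; if it is indefinite, every neighborhood of $\xi^0$ is mapped onto a neighborhood of $F(\xi^0)$; if it is semidefinite, either may happen. We give a short, self-contained proof. The indefinite case follows by minimizing a penalized distance to an omitted value and differentiating twice. No inverse-function theorem, fixed-point theorem, or normal form is applied. The first differentiation alone shows that a $C^1$-mapping into $\mathbb R^n$ can fold only at singular points.

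**Contents**

0. Introduction
1. Folded and covered values
2. A necessary condition for folding
3. The test at a rank-1 singular point
4. Examples
5. Conclusion

## 0. Introduction.

We consider whether a singular value of a mapping $F$ lies in the interior of the image of every neighborhood of a given preimage. The question arises in the search for Pareto minima, whose images belong to the boundary of the range. DALLAS [7] bases such a search on three results. His Theorem 2.2 says that a $C^1$-mapping of a manifold into $\mathbb R^n$ can send only singular points to that boundary. His Theorems 4.1 and 5.1, for open sets and submanifolds respectively, test a rank-1 singular point of a mapping into $\mathbb R^2$ by means of a quadratic form.

The test is the substantial result, and its indefinite case is the hard one. In [7] that case is proven for $C^5$-mappings, under three auxiliary hypotheses, by a study of the ranges of biquadratic maps followed by a Newton–Kantorovich argument. We prove the test for $C^2$-mappings without the auxiliary hypotheses, and obtain the first theorem along the way. The tools are compactness of closed balls, Taylor's formula, and the relations $\varphi'=0$, $\varphi''\ge0$ at an interior minimum of a function of one variable.

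The test is known in other settings. The form is the generalized Hessian in SMALE's theory of Pareto optima; *cf.* [10] and the account in LOVISON [8]. For smooth mappings, the test is contained in the second-order theory of AGRACHEV and SARYCHEV [2], presented in [1, Chapter 20]. There the indefinite case is treated by selecting a regular zero of the form, composing $F$ with a substitution having several scales, and solving the resulting perturbed equation. BOAROTTO, MONTI, and SOCIONOVO [6, Corollary 3.2] reach it, together with higher-order versions, through a fixed-point argument. One can also make a component of $F$ into a coördinate by the inverse-function theorem and then apply the intermediate-value theorem on its level sets. That route is presumably folklore.

Each of these arguments calls on a theorem for solving nonlinear equations, and first prepares $F$ so that the theorem applies. Ours omits both steps. It is essentially the minimization by which openness is established in a textbook proof of the inverse-function theorem (*cf.* APOSTOL [3, Chapter 13]), with a penalty added and one more derivative taken.

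The ingredients should be credited. The use of a penalty, followed by passage to the limit in a normalized multiplier, is that of MCSHANE's proof of the Lagrange rule [9]. The closest work in spirit is that of ARUTYUNOV [5], who derives inverse-function theorems at singular points from a family of constrained extremal problems. He applies to them second-order necessary conditions that remain meaningful at abnormal points (*cf.* [4]), and our Theorem 2.1.*ii* is a condition of that type. What we contribute is the reduction to a single unconstrained minimization, for which the necessary conditions are those of elementary calculus. None of the results just cited is used below.

Section 1 fixes the terms. Sections 2 and 3 contain the proof, and Section 4 supplies the examples for the semidefinite case.

## 1. Folded and covered values.

Throughout, $\mathcal M$ is an $N$-dimensional submanifold-without-boundary of a euclidean space, possibly an open subset of $\mathbb R^N$. The mapping $F:\mathcal M\to\mathbb R^n$, with $N\ge n\ge1$, and the manifold are at least of class $C^1$. We fix $\xi^0\in\mathcal M$ and write $\mathcal N$ for the null space of $\mathrm DF(\xi^0)$. The point $\xi^0$ is *singular* if $\mathrm DF(\xi^0)$ is not surjective, and *regular* otherwise.

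**Definitions** (following [7]). The value $F(\xi^0)$ is *locally covered from* $\xi^0$ if $F(U)$ is a neighborhood of $F(\xi^0)$ for every neighborhood $U$ of $\xi^0$. Otherwise $F(\xi^0)\in\partial F(U)$ for some $U$, and hence for every smaller one, and the range is *folded at* $F(\xi^0)$ *with respect to* $\xi^0$. For brevity, we say that $F$ *covers* or *folds* at $\xi^0$.

When $\mathcal M$ is open in $\mathbb R^N$ and $F$ is of class $C^2$, we put
$$\mathrm D^2F(x;v):=\sum_{p,q=1}^N F_{,pq}(x)\,v_pv_q .$$
On a $C^2$-submanifold, let $h$ be a coördinate function about $\xi^0$ and let $G:=F\circ h^{-1}$. For a tangent vector $v$ with components $v^p$, the second differential used in [7] is the covariant one,
$$\mathrm D^2F(\xi^0;v):=\sum_{p,q=1}^N\Big\{G_{,pq}-\sum_{m=1}^N\Gamma^m_{pq}\,G_{,m}\Big\}v^pv^q, \tag{1.1}$$
where the derivatives and the Christoffel symbols $\Gamma^m_{pq}$ are evaluated at $h(\xi^0)$.

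Now let $n=2$, let $\mathcal M$ and $F$ be of class $C^2$, and suppose that $F$ has rank 1 at $\xi^0$. Choose a tangent vector $e\notin\mathcal N$. The range of $\mathrm DF(\xi^0)$ is the line spanned by $\tau:=\mathrm DF(\xi^0)e$, and $\mathbf n:=(\tau_2,-\tau_1)$ is normal to that line. Set
$$\mathcal Q(v):=\mathbf n\cdot\mathrm D^2F(\xi^0;v),\qquad\text{for } v\in\mathcal N. \tag{1.2}$$
Written in a basis of $\mathcal N$, this is the form in (4.4) and (5.1) of [7]. Another choice of $e$ multiplies it by a nonzero constant. We call $\mathcal Q$ *semidefinite* when it is neither definite nor indefinite, so that the zero form is included.

**Reduction to an open set.** Since $h$ is a homeomorphism, $F$ covers at $\xi^0$ iff $G$ covers at $h(\xi^0)$. Each vector $G_{,m}$ in (1.1) lies in the range of $\mathrm DF(\xi^0)$, so it is orthogonal to $\mathbf n$. The Christoffel symbols therefore drop out of (1.2), and $\mathcal Q$ is just the corresponding form for $G$. After translations, we may thus assume in the proofs that
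$$\mathcal M\text{ is open in }\mathbb R^N,\qquad \xi^0=0,\qquad F(0)=0. \tag{1.3}$$

## 2. A necessary condition for folding.

**Theorem 2.1.** *Let $\mathcal M\subset\mathbb R^N$ be open, let $F:\mathcal M\to\mathbb R^n$ be of class $C^1$, and suppose that $F$ folds at $\xi^0$. Then there is a unit vector $\lambda\in\mathbb R^n$ with these properties:*

*(i.) $\lambda$ is orthogonal to the range of $\mathrm DF(\xi^0)$.*

*(ii.) If $F$ is of class $C^2$, then every $n$-dimensional subspace $P\subset\mathbb R^N$ contains a unit vector $v\in\mathcal N$ with $\lambda\cdot\mathrm D^2F(\xi^0;v)\ge0$.*

*Proof.* Assume (1.3), and take a closed ball $B\subset\mathcal M$ about $0$ whose image is not a neighborhood of $0$. For each $k\ge1$, choose $z_k\notin F(B)$ with $|z_k|<1/k^2$, and let $x_k$ minimize over $B$ the function
$$\Phi_k(x):=|F(x)-z_k|+\frac{|x|^2}{k}.$$
From $\Phi_k(x_k)\le\Phi_k(0)<1/k^2$ we get $|x_k|^2<1/k$. Thus $x_k\to0$, and $x_k$ is interior to $B$ for large $k$. Write $F(x_k)-z_k=\rho_k\lambda_k$ with $\rho_k>0$ and $|\lambda_k|=1$, and pass to a subsequence along which $\lambda_k\to\lambda$.

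Since $F-z_k$ does not vanish on $B$, the function $\Phi_k$ is as smooth as $F$. For a unit vector $v$, put $w:=\mathrm DF(x_k)v$ and differentiate $t\mapsto\Phi_k(x_k+tv)$ at its minimum $t=0$. This gives
$$\lambda_k\cdot w+\frac2k\,x_k\cdot v=0 \tag{2.1}$$
and, when $F$ is of class $C^2$,
$$\lambda_k\cdot\mathrm D^2F(x_k;v)+\frac{|w|^2-(\lambda_k\cdot w)^2}{\rho_k}+\frac2k\ \ge\ 0. \tag{2.2}$$

(*i*). Let $k\to\infty$ in (2.1), with $v$ fixed.

(*ii*). The requirement that $\mathrm DF(x_k)v$ be a multiple of $\lambda_k$ amounts to $n-1$ homogeneous linear equations for $v$, so it is met by some unit vector $v_k\in P$. For this vector the middle term of (2.2) is zero, and (2.1) gives $|\mathrm DF(x_k)v_k|\le2|x_k|/k$. Any limit point $v$ of $(v_k)$ is therefore a unit vector of $P$ with $\lambda\cdot\mathrm D^2F(0;v)\ge0$ and $\mathrm DF(0)v=0$. $\square$

The first assertion already yields Theorem 2.2 of [7].

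**Corollary 2.1.** *Let $\mathcal M$ and $F:\mathcal M\to\mathbb R^n$ be of class $C^1$. Then $F$ covers at each regular point. Hence every preimage of a point of $\partial F(\mathcal M)$ is singular.*

*Proof.* In a coördinate system, Theorem 2.1.*i* shows that the differential is not surjective at a point where $F$ folds. $\square$

**Remark.** If $\xi^0$ is a local Pareto minimum in the sense of [7], then $F(\xi^0)-(s,\dots,s)\notin F(\mathcal M)$ for all small $s>0$. Thus $F(\xi^0)\in\partial F(\mathcal M)$, and the corollary applies.

## 3. The test at a rank-1 singular point.

Besides additional smoothness, Theorems 4.1 and 5.1 of [7] assume the following.

* **H.1.** Some $C^1$-imbedded curve $\chi$ of rank-1 singular points passes through $\xi^0$.
* **H.2.** The composition $F\circ\chi$ is a $C^1$-imbedding.
* **H.3.** $\mathrm D^2F(\xi^0;v)\ne0$ for each nonzero $v\in\mathcal N$.

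We need none of these for the two positive assertions. The examples for the negative assertion satisfy all three, so the next statement contains both theorems.

**Theorem 3.1.** *Let $N\ge2$, and let $\mathcal M$ and $F:\mathcal M\to\mathbb R^2$ be of class $C^2$. Suppose that $F$ has rank 1 at $\xi^0$, and define $\mathcal Q$ by* (1.2).

*(i.) If $\mathcal Q$ is definite, then $F$ folds at $\xi^0$.*

*(ii.) If $\mathcal Q$ is indefinite, then $F$ covers at $\xi^0$.*

*(iii.) If $\mathcal Q$ is semidefinite, either behavior can occur. This is so for every $N\ge2$, even among polynomial mappings satisfying* (H.1)–(H.3).

*Proof.* Assume (1.3).

(*i*). This is the usual argument for second-order sufficient conditions. Replacing $e$ by $-e$ if necessary, we take $\mathcal Q$ to be positive-definite. It suffices to show that the image of some ball about $0$ misses the ray $\{-s\mathbf n\mid s>0\}$.

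If not, there are nonzero $x_k\to0$ with $F(x_k)$ on that ray, and we may suppose that $x_k/|x_k|\to v$. Then
$$0=\frac{\tau\cdot F(x_k)}{|x_k|}\longrightarrow\tau\cdot\mathrm DF(0)v .$$
Since $\mathrm DF(0)v$ is a multiple of $\tau$, it follows that $v\in\mathcal N$. The function $\mathbf n\cdot F$ vanishes at $0$ together with its gradient, so Taylor's formula gives
$$0>\frac{\mathbf n\cdot F(x_k)}{|x_k|^2}\longrightarrow\frac12\mathcal Q(v)>0,$$
which is impossible.

(*ii*). Suppose that $F$ folds at $0$, and take $\lambda$ from Theorem 2.1. Both $\lambda$ and $\mathbf n$ are normal to $\tau$ in $\mathbb R^2$, so $\lambda=c\,\mathbf n$ with $c\neq0$. For any nonzero $u\in\mathcal N$, the plane $P:=\operatorname{sp}\{u,e\}$ meets $\mathcal N$ only in the multiples of $u$. Theorem 2.1.*ii* therefore gives $c\,\mathcal Q(u)\ge0$. As $u$ is arbitrary, $\mathcal Q$ is not indefinite.

(*iii*). See the next section. $\square$

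## 4. Examples.

For $N\ge2$ and $m\in\{3,4\}$, define $F:\mathbb R^N\to\mathbb R^2$ by
$$F(x):=\big(x_1+x_2^2,\ \ x_2^m+x_3^2+\dots+x_N^2\big),$$
the terms following $x_2^m$ being absent when $N=2$. Take $\xi^0=0$.

Along the curve $\chi(t):=(t,0,\dots,0)$ the mapping has rank 1, and $F(\chi(t))=(t,0)$. Hence (H.1) and (H.2) hold. We have $\mathcal N=\{v\mid v_1=0\}$ and
$$\mathrm D^2F(0;v)=2\big(v_2^2,\ \ v_3^2+\dots+v_N^2\big),$$
so (H.3) holds as well. With $e=(1,0,\dots,0)$ we find $\mathcal Q(v)=-2(v_3^2+\dots+v_N^2)$, which is semidefinite and is the same for both values of $m$.

**Example 4.1.** For $m=4$ the second component of $F$ is nonnegative, so $F$ folds at $0$.

**Example 4.2.** For $m=3$ the map $(a,b)\mapsto\big(a-(\sqrt[3]{b})^2,\ \sqrt[3]{b},\ 0,\dots,0\big)$ is a continuous right inverse of $F$ taking $0$ to $0$. Hence $F$ covers at $0$.

The same examples serve for submanifolds of any codimension, on identifying $\mathbb R^N$ with a subspace of a larger euclidean space. This completes the proof of Theorem 3.1.

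## 5. Conclusion.

The necessary condition of [7] and the covering assertion of its test come from the first and second derivatives of one function at its minimum. The folding assertion needs only Taylor's formula.

Theorem 2.1 is not confined to two criteria or to corank 1. Let $F$ be a $C^2$-mapping of an open subset of $\mathbb R^N$ into $\mathbb R^n$, of rank $n-r$ at $\xi^0$, with $r\ge1$. Suppose that, for each unit vector $\lambda$ orthogonal to the range of $\mathrm DF(\xi^0)$, the form $\lambda\cdot\mathrm D^2F(\xi^0;\cdot)$ is negative-definite on some $r$-dimensional subspace $V_\lambda\subset\mathcal N$. Then $F$ covers at $\xi^0$.

Indeed, if $F$ folded there, we could take $\lambda$ from Theorem 2.1 and let $P$ be the sum of $V_\lambda$ and a complement of $\mathcal N$ in $\mathbb R^N$. This subspace has dimension $n$ and meets $\mathcal N$ in $V_\lambda$, contradicting Theorem 2.1.*ii*. Thus the same minimization also proves the finite-dimensional case of the index criterion for openness in [1, Chapter 20].
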